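# On recovery of block-sparse signals with overlapping blocks via latent $l_2/l_q$ $(0<q\le 1)$ minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed $l_2/l_q$ minimization recovers block-sparse signals exactly when the blocks are disjoint and the measurement matrix satisfies a suitable block restricted isometry property (block-RIP). In many applications, however, the blocks overlap. In this article, we study the global minimizers of the latent form of the method, for signals whose support is covered by $k$ arbitrarily overlapping blocks. Assume the block-RIP of order $K$ with constant $1/2$. We show that the noiseless relative error is at most $Ck/K$ when $K\ge Ck$, and at most $\exp(-cK/(qk))$ when $q<1$ and $K\ge Ck/(1-q)$. For $k\ge2$, both rates and the location of the transition between them are optimal up to the absolute constants, in the worst case over block systems. For $q<1$, recovery is exact if $K$ also exceeds a constant times $qk$ times the logarithm of the dynamic range of the signal. Without a restriction of this kind, exact recovery fails: when the blocks are the rows and columns of a $d\times d$ array, every $q<1$ needs $d^2$ measurements to recover all block $2$-sparse signals, whereas $q=1$ needs $O(d)$.

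**Keywords:** Block-sparse recovery, Overlapping blocks, Compressed sensing, Block-RIP, $l_2/l_q$ minimization

## 1 Introduction

Compressed sensing (CS) [1,2] reconstructs a sparse signal from a small number of linear measurements. The number can be reduced further when the non-zero entries lie in a few blocks of a known partition. Eldar and Mishali [3] proved exact and robust recovery of such signals by $l_2/l_1$ minimization under the block-RIP. Wang, Wang and Xu [4] treated the non-convex $l_2/l_q$ method under the condition $\delta_{2k}<1/2$, and Hu et al. [5] obtained recovery bounds for its regularized form. For a partition, lowering the exponent never harms uniform exact recovery. This follows by applying the null space argument of Gribonval and Nielsen [6] to the vector of block norms.

Blocks that come from gene pathways or wavelet trees usually overlap. For this case, Jacob, Obozinski and Vert [7,8] introduced the latent group norm, which writes a signal as a sum of pieces supported on single blocks and minimizes the sum of their norms. Percival [9] bounded the error of this convex method under a restricted eigenvalue condition. Rao, Recht and Nowak [10] gave a bound on the number of Gaussian measurements that does not mention the overlap. Their formal definition of the active blocks, however, counts every block that meets the support. This can be much larger than the number of blocks needed to cover the support, since one column of an array meets every row.

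Other estimators are available for overlapping blocks. Model-based thresholding [11] recovers the signal if one can project onto the model. Jain, Rao and Dhillon [12] used greedy projections instead, and their error decreases exponentially in the number of blocks that the algorithm is allowed to keep. The concluding section of [4] suggested extending the analysis of [10] to the $l_2/l_q$ method, but we know of no recovery theory for the resulting program.

This article asks whether non-convexity still helps when the blocks overlap and sparsity is measured by the covering number $k$. We find that it helps greatly with accuracy. Once the block-RIP order $K$ exceeds a constant times $k/(1-q)$, the worst-case error is exponentially small in $K/(qk)$, while for $q=1$ it is of order $k/K$. It can nevertheless destroy exact recovery, even when each index lies in only two blocks. The difficulty is that the cheapest decomposition of a block $k$-sparse signal may use arbitrarily many blocks. Our main step is to bound the number of its pieces in each range of magnitudes, independently of the overlap.

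Sections 2, 3 and 4 describe the setting. Section 5 proves the recovery guarantees, and Section 6 proves the corresponding negative results. Section 7 concludes the article.

## 2 Block-sparsity

Let $G_1,\dots,G_m$ be subsets of $\{1,\dots,N\}$ whose union is the whole set. We call them blocks and make no assumption on their intersections.

**Definition 1.** A signal $x\in\mathbb R^N$ is block $k$-sparse if its support is contained in the union of at most $k$ blocks.

We write $x_T$ for the vector that agrees with $x$ on $T$ and vanishes elsewhere, and $\log_+=\max\{\log,0\}$. The numbers $k$ and $K$ are positive integers. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences unless they carry a subscript. In particular, they depend neither on $q$ nor on the blocks.

## 3 Block-RIP

The definition of [3] applies to overlapping blocks without change.

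**Definition 2.** The block-RIP constant $\delta_K$ of $\Phi\in\mathbb R^{M\times N}$ is the smallest $\delta\ge0$ such that
$$(1-\delta)\|v\|_2^2\le\|\Phi v\|_2^2\le(1+\delta)\|v\|_2^2$$
for every block $K$-sparse $v$.

We call $\Phi$ Gaussian if its entries are independent $\mathcal N(0,1/M)$ variables. Recall from [13] that an $n_1\times n_2$ matrix with independent standard normal entries, $n_1\ge n_2$, has all its singular values in
$$[\sqrt{n_1}-\sqrt{n_2}-t,\ \sqrt{n_1}+\sqrt{n_2}+t]\tag{1}$$
with probability at least $1-2e^{-t^2/2}$. Suppose that the blocks have size at most $d$. Taking $t=\sqrt M/10$ and a union bound over at most $m^K$ supports, we find that a Gaussian matrix has $\delta_K\le1/2$ with probability at least $1-2e^{-M/400}$ whenever
$$M\ge400K(d+\log m).\tag{2}$$

## 4 Non-convex recovery method

For $0<q\le1$, define
$$\Omega_q(z)=\min\Big\{\sum_{g=1}^m\|v_g\|_2^q:\ z=\sum_{g=1}^mv_g,\ \operatorname{supp}v_g\subseteq G_g\Big\}.$$
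For disjoint blocks this is the mixed functional $\|z\|_{2,q}^q$ of [4], and for $q=1$ it is the norm of [7]. Given measurements $y$ with $\|y-\Phi x\|_2\le\epsilon$, we consider
$$\min_z\ \Omega_q(z)\quad\text{s.t.}\quad\|y-\Phi z\|_2\le\epsilon.\tag{3}$$
This is the program of [4] after each column of $\Phi$ has been repeated once for every block containing its index. A solution always means a global minimizer.

We abbreviate $\Omega_q$ to $\Omega$. Directly from the definition,
$$\Omega(z+z')\le\Omega(z)+\Omega(z'),\qquad\Omega(z_T)\le\Omega(z),\qquad\|z\|_2^q\le\Omega(z).\tag{4}$$
Splitting a block $k$-sparse $z$ into $k$ disjointly supported pieces and using Hölder's inequality gives
$$\Omega(z)\le k^{1-q/2}\|z\|_2^q.\tag{5}$$
Thus $\Omega$ is continuous and coercive, and (3) has a solution.

## 5 Sufficient block-sparse recovery conditions

We first give a bound that holds for every signal.

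**Theorem 1.** (General signals). *There are absolute constants $C,c>0$ with the following property. Let $0<q\le1$ and $\|y-\Phi x\|_2\le\epsilon$, and let $S$ be contained in a union of at most $k$ blocks. If $\delta_K\le1/2$, then every solution $x^*$ of (3) satisfies*
$$\|x^*-x\|_2\le\max\Big\{4\epsilon,\ \frac{\Omega_q(x_{S^c})^{1/q}}{k^{1/q-1/2}},\ \eta\|x\|_2\Big\},\tag{6}$$
*where one may take*

*(a) $\eta=Ck/K$, if $K\ge Ck$;*

*(b) $\eta=\exp(-cK/(qk))$, if $q<1$ and $K\ge Ck/(1-q)$.*

**Remark 1.** The first two terms of (6) have the same form as those in [4, Theorem 2]. The third term is caused by the overlap. For example, take $q=1/2$ and $0<\eta\le1/2$. By (2), $O(k(d+\log m)\log(1/\eta))$ noiseless Gaussian measurements give, with high probability, relative error at most $\eta$ for all block $k$-sparse signals.

The proof uses four lemmas. Put
$$b=\frac q{2-q},\qquad\text{so that}\qquad \frac q2\le b\le q,\qquad 1-q\le1-b\le2(1-q).$$
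For weights $w\in[0,\infty)^m$, let $W_i=\sum_{g:\,i\in G_g}w_g$ and
$$J(z,w)=b\sum_{i=1}^N\frac{z_i^2}{W_i}+\sum_{g=1}^mw_g^b,$$
with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. The first assertion below is the reweighting identity behind iteratively reweighted least squares [14]. For $q=1$ and overlapping blocks it appears in [8].

**Lemma 1.** *We have $(1+b)\Omega(z)=\min_wJ(z,w)$. Let $w$ be a minimizer, and put*
$$\alpha_i=z_i/W_i,\qquad u_g=w_g\,\alpha_{G_g},\qquad a_g=\|u_g\|_2.$$
*Then $z=\sum_gu_g$, $w_g=a_g^{2-q}$ and $\sum_ga_g^q=\Omega(z)$. If $w_g>0$, then*
$$\sum_{i\in G_g}\alpha_i^2=w_g^{b-1},\qquad\sum_{i\in G_g}\frac{w_g}{W_i}\alpha_i^2\ge\frac{1-b}2\,w_g^{b-1}.\tag{7}$$
*For every $i$,*
$$W_i^{1+b}\ge bz_i^2/2.\tag{8}$$

*Proof.* For $a\ge0$, the function $\omega\mapsto ba^2/\omega+\omega^b$ has minimum $(1+b)a^q$, attained only at $\omega=a^{2-q}$. Hence $(1+b)\Omega(z)$ is the minimum of
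$$\sum_g\big(b\|v_g\|_2^2/w_g+w_g^b\big)$$
over decompositions $(v_g)$ and weights $w$. For fixed $w$, the Cauchy–Schwarz inequality in each coordinate shows that the minimum over decompositions is $J(z,w)$. When finite, it is attained at $v_g=w_g\alpha_{G_g}$. If $w$ minimizes $J(z,\cdot)$, the pair $(u,w)$ is therefore jointly optimal. This gives $w_g=a_g^{2-q}$ and $\sum_g a_g^q=\Omega(z)$. The equality in (7) follows from $a_g^2=w_g^{1+b}$.

The inequality in (7) is the second-order condition
$$0\le\frac{\partial^2J}{\partial w_g^2}=2b\sum_{i\in G_g}\frac{z_i^2}{W_i^3}-b(1-b)w_g^{b-2}.$$
For (8), suppose $z_i\ne0$, and add $W_i$ to the weight of one block containing $i$. The first term of $J$ decreases by at least $bz_i^2/(2W_i)$, and the second increases by at most $W_i^b$. Minimality gives (8). ∎

For the rest of this section, let $z=x^*$ and $h=z-x$, and let $w,\alpha,u_g,a_g$ be as in Lemma 1. Since $x$ is feasible, $\Omega(z)\le\Omega(x)$ and $\|\Phi h\|_2\le2\epsilon$. We call $t>0$ *admissible* if
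$$kt^2\ge\|h\|_2^2\qquad\text{and}\qquad kt^q\ge\Omega(x_{S^c}).$$
Every number larger than an admissible one is admissible.

**Lemma 2.** *Let $t$ be admissible and $\omega=t^{2-q}$. If $q\ge1/2$, then*
$$\sum_{i\notin S}\alpha_i^2W_i\le15kt^q,\qquad\sum_{i=1}^N\alpha_i^2\min\{W_i,\omega\}\le30kt^q.\tag{9}$$
*If $q\le1/2$, then*
$$\sum_{g:\,a_g\le t}a_g^q\le15kt^q.\tag{10}$$

*Proof.* Note that $\omega^b=t^q$. Take any weights $w'$, with coordinate sums $W_i'$. Form $w''$ by adding $2\omega$ to the weights of the at most $k$ blocks covering $S$. By (4) and Lemma 1,
$$J(z,w)\le(1+b)\big(\Omega(x_S)+\Omega(x_{S^c})\big)\le J(x_S,w'')+2kt^q.$$
We have $\sum_g(w_g'')^b\le\sum_g(w_g')^b+2kt^q$, and
$$\frac{x_i^2}{W_i'+2\omega}\le\frac{z_i^2}{W_i'+\omega}+\frac{h_i^2}\omega.$$
Since $\|h\|_2^2/\omega\le kt^q$, it follows that
$$J(z,w)\le b\sum_{i\in S}\frac{z_i^2}{W_i'+\omega}+\sum_g(w_g')^b+5kt^q.\tag{11}$$

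First take $w'=w$. Then (11) becomes
$$\sum_{i\notin S}\alpha_i^2W_i+\sum_{i\in S}\alpha_i^2\frac{W_i\,\omega}{W_i+\omega}\le\frac{5kt^q}b.$$
This proves (9), because $b\ge1/3$ when $q\ge1/2$.

Next choose $w'$ at random, independently over the blocks. If $w_g\ge\omega$, let $w'_g=w_g$. Otherwise let $w_g'=\omega$ with probability $w_g/\omega$, and $w_g'=0$ with the remaining probability. For $i\in G_g$ we have
$$w_g\,\mathbb E\frac1{W_i'+\omega}\le\mathbb E\frac{w_g'}{W_i'}.$$
This is clear if $w_g\ge\omega$. If $w_g<\omega$, it holds because the right side equals $w_g\,\mathbb E(\omega+W_i'-w_g')^{-1}$. Summing over the blocks containing $i$ gives
$$W_i\,\mathbb E\frac1{W_i'+\omega}\le1.$$
Taking expectations in (11), we obtain
$$\sum_{w_g<\omega}\big(w_g^b-w_g\omega^{b-1}\big)=\sum_{a_g<t}a_g^q\Big(1-(a_g/t)^{2-2q}\Big)\le5kt^q.$$
Apply this with $2t$ in place of $t$. When $q\le1/2$ and $a_g\le t$, the factor in parentheses is at least $1/2$. Since $10\cdot2^q\le15$, we get (10). ∎

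We now estimate the number of large pieces, and the total size outside $S$ of the small ones. Put
$$\nu(s)=\#\{g:a_g>s\},\qquad\Gamma(s)=\sum_{g:\,a_g\le s}\|(u_g)_{S^c}\|_2.$$

**Lemma 3.** *Let $t$ be admissible.*

*(a) If $s\ge\max\{t,\|x\|_2/\sqrt k\}$, then $\sum_ga_g^q\le2ks^q$ and $\nu(s)\le2k$.*

*(b) If $q\ge1/2$ and $s>0$, then $\Gamma(s)^2\le15kt^q\sum_{a_g\le s}a_g^{2-q}$.*

*(c) If $q<1$, then, for an absolute constant $C_0$,*
$$\Gamma(t)\le\frac{30kt}{\sqrt{1-q}},\qquad\nu(t)\le C_0k\Big(\frac1{1-q}+q\log_+\frac{\|x\|_2}{\sqrt k\,t}\Big).$$

*Proof.* Part (a) follows from $\sum_ga_g^q\le\Omega(x)\le k^{1-q/2}\|x\|_2^q+kt^q$. Part (b) follows from the Cauchy–Schwarz inequality and (9), since
$$\sum_{w_g>0}\frac{\|(u_g)_{S^c}\|_2^2}{w_g}=\sum_{i\notin S}\alpha_i^2W_i.$$

For (c), put $\rho=\exp(1/(q(1-q)))$. Together with the bound on $\Gamma(t)$, we prove that
$$\#\{g:t<a_g\le\rho t\}\le\frac{60e^4k}{1-q}.\tag{12}$$

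If $q\le1/2$, then (10) gives $\Gamma(t)\le t^{1-q}\sum_{a_g\le t}a_g^q\le15kt$. Applied at $\rho t$, it bounds the left side of (12) by $15k\rho^q\le15e^2k$.

If $1/2<q<1$, let $\omega=t^{2-q}$. Multiply the inequality in (7) by $\min\{w_g,\omega\}$, which is at most $\min\{W_i,\omega\}$ for $i\in G_g$, and sum over $g$. By (9),
$$\frac{1-b}2\sum_{w_g>0}\min\{w_g,\omega\}\,w_g^{b-1}\le\sum_i\alpha_i^2\min\{W_i,\omega\}\le30kt^q.$$
Therefore
$$\sum_{a_g\le t}(a_g/t)^q+\sum_{a_g>t}(t/a_g)^{2-2q}\le\frac{60k}{1-q}.\tag{13}$$
The first sum gives $\sum_{a_g\le t}a_g^{2-q}\le60kt^{2-q}/(1-q)$, and part (b) then yields the bound on $\Gamma(t)$. Every block counted in (12) contributes at least $\rho^{2q-2}=e^{-2/q}\ge e^{-4}$ to the second sum. This proves (12).

Finally, apply (12) at $t,\rho t,\rho^2t,\dots$. After at most $1+q(1-q)\log_+(\|x\|_2/(\sqrt k\,t))$ steps we reach a value at which part (a) applies. Adding the counts gives the bound on $\nu(t)$. ∎

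The block-RIP enters only through the next lemma. Its proof is Maurey's sampling argument, in the form of Oliveira's transfer principle [15].

**Lemma 4.** *Let $\delta_K\le1/2$ and let $t$ be admissible. Suppose that some $s>0$ satisfies*
$$\nu(s)+2k\le K/2,\qquad12\big(\Gamma(s)+kt\big)^2\le Kkt^2.\tag{14}$$
*Then $\|h\|_2^2\le8\epsilon^2+kt^2/2$. In particular, $\|h\|_2\le4\epsilon$ if $t=\|h\|_2/\sqrt k$.*

*Proof.* Let $x_{S^c}=\sum_gv_g$ be a decomposition attaining $\Omega(x_{S^c})\le kt^q$. At most $k$ of its pieces have norm greater than $t$, and the norms of the others sum to at most $kt$. In the identity
$$h=h_S+\sum_g(u_g)_{S^c}-\sum_gv_g,$$
collect $h_S$, the terms with $a_g>s$ and the terms with $\|v_g\|_2>t$ into one vector $h_0$. Then $h=h_0+\sum_jr_j$, where $h_0$ is block $\lfloor K/2\rfloor$-sparse, each $r_j\neq0$ is supported in one block, and
$$B:=\sum_j\|r_j\|_2\le\Gamma(s)+kt.$$

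Let $X=Br_j/\|r_j\|_2$ with probability $\|r_j\|_2/B$, and let $X=0$ if $B=0$. Let $Y$ be $h_0$ plus the average of $\lceil K/2\rceil$ independent copies of $X$. Then $Y$ is block $K$-sparse and $\mathbb EY=h$. Hence
$$\tfrac12\|h\|_2^2\le\tfrac12\mathbb E\|Y\|_2^2\le\mathbb E\|\Phi Y\|_2^2\le\|\Phi h\|_2^2+\frac2K\mathbb E\|\Phi X\|_2^2\le4\epsilon^2+\frac{3B^2}K.$$
The second condition in (14) completes the proof. ∎

*Proof of Theorem 1.* We may assume $h\ne0$. For a given $\eta>0$, the number
$$t=\max\Big\{\frac{\|h\|_2}{\sqrt k},\ \Big(\frac{\Omega(x_{S^c})}k\Big)^{1/q},\ \frac{\eta\|x\|_2}{\sqrt k}\Big\}$$
is admissible. It suffices to verify (14) for this $t$. Indeed, if the first term attains the maximum, then Lemma 4 gives $\|h\|_2\le4\epsilon$. Otherwise (6) follows from $\|h\|_2\le\sqrt k\,t$.

For (b), take $c=1/(4C_0)$ and $s=t$. Lemma 3(c) gives
$$\nu(t)\le\frac{C_0k}{1-q}+\frac K4,\qquad\Gamma(t)+kt\le\frac{31kt}{\sqrt{1-q}}.$$
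Thus (14) holds when $(1-q)K\ge C_1k$, for a sufficiently large absolute constant $C_1$.

For (a), assume $K\ge\max\{600,2C_1\}k$. If $(1-q)K\ge C_1k$, the claim follows from (b), because $e^{-cK/(qk)}\le k/(cK)$. Otherwise $q>1/2$, and we take
$$\eta=(600k/K)^{1/(2-q)}\le1,\qquad s=t/\eta.$$
Lemma 3(a,b) gives $\nu(s)\le2k$ and
$$\Gamma(s)^2\le30k^2t^qs^{2-q}=\frac{30Kkt^2}{600}.$$
Also $(kt)^2\le Kkt^2/600$. Since $12(\sqrt{30}+1)^2<600$, condition (14) holds. Finally,
$$\eta\le\frac{600k}K\Big(\frac Kk\Big)^{1-q}\le\frac{600k}K\,e^{(1-q)K/k}\le600e^{C_1}\frac kK.$$
This proves (a). ∎

We next give two situations in which the third term of (6) disappears. For a non-zero block $k$-sparse signal, let $\mu$ be the smallest modulus of its non-zero entries, and define its dynamic range by
$$R=\frac{\|x\|_2}{\sqrt k\,\mu}.$$

**Theorem 2.** (Exact and robust recovery). *There is an absolute constant $C$ with the following property. Let $x\ne0$ be block $k$-sparse, $\|y-\Phi x\|_2\le\epsilon$ and $\delta_K\le1/2$. Every solution of (3) satisfies $\|x^*-x\|_2\le4\epsilon$ in each of the following cases:*

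*(a) $0<q<1$ and $K\ge Ck\big(\frac1{1-q}+q\log_+R\big)$;*

*(b) $q=1$, every index lies in at most $\Delta$ blocks, and $K\ge C\Delta k$.*

**Remark 2.** Part (a) restricts the signal and allows any overlap. For instance, signals with entries in $\{0,\pm1\}$ have $R\le\sqrt d$ when the blocks have size at most $d$. Part (b) restricts the overlap and allows any signal. We include it for comparison with Theorem 3, which shows that it has no analogue for $q<1$.

*Proof of Theorem 2.* Assume $h\neq0$, and take $S=\operatorname{supp}x$ and $t=\|h\|_2/\sqrt k$. By Lemma 4, it suffices to verify (14) with $s=t$.

For (a), the second condition in (14) follows from Lemma 3(c). To bound $\nu(t)$, put
$$T=\{i:|z_i|\ge\mu/2\},\qquad t_*=(1-b)\sqrt b\,\mu/12.$$
If $a_g\le t_*$ and $i\in T$, then (8) gives
$$\Big(\frac{w_g}{W_i}\Big)^{1+b}\le\frac{8t_*^2}{b\mu^2}\le\Big(\frac{1-b}4\Big)^2,$$
and so $w_g/W_i\le(1-b)/4$. Multiplying the inequality in (7) by $w_g^2$, we obtain for such blocks
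$$\frac{1-b}2a_g^2\le\frac{1-b}4a_g^2+\|(u_g)_{T^c}\|_2^2.$$
Outside $T$ we have $|z_i|\le|h_i|$, whether or not $x_i=0$. Therefore
$$\sum_g\|(u_g)_{T^c}\|_2^2\le\|z_{T^c}\|_2^2\le kt^2.$$
It follows that at most $4k/(1-b)$ blocks satisfy $t<a_g\le t_*$. Applying Lemma 3(c) at $\max\{t,t_*\}$, we get
$$\nu(t)\le\frac{4k}{1-b}+C_0k\Big(\frac1{1-q}+q\log_+\frac{12R}{(1-b)\sqrt b}\Big)\le Ck\Big(\frac1{1-q}+q\log_+R\Big).$$
This gives the first condition in (14).

For (b), we have $b=1$ and $w_g=a_g$. The equality in (7), together with (9), gives
$$\sum_g\min\{a_g,t\}=\sum_i\alpha_i^2\sum_{g:\,i\in G_g}\min\{w_g,t\}\le\Delta\sum_i\alpha_i^2\min\{W_i,t\}\le30\Delta kt.$$
Thus $\nu(t)\le30\Delta k$, and Lemma 3(b) gives $\Gamma(t)^2\le450\Delta k^2t^2$. Hence (14) holds when $K\ge C\Delta k$. ∎

## 6 Limits of block-sparse recovery

In this section $\epsilon=0$ and $y=\Phi x$. Our first result holds for every measurement matrix with a non-trivial null space.

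**Theorem 3.** (Failure of exact recovery). *Let the blocks be the rows and columns of a $d\times d$ array, $d\ge2$, and let $0<q<1$. If $\Phi$ is not injective, then some block $2$-sparse signal $x$ is not even a local minimizer of (3).*

**Remark 3.** Here $\Delta=2$. By Theorem 2(b) and (2), the convex method recovers all block $2$-sparse signals from $O(d)$ Gaussian measurements with high probability. Every exponent $q<1$ requires $d^2$ measurements for the same task. Thus the monotonicity in $q$ that holds for disjoint blocks fails under overlap.

The second result shows that the rates in Theorem 1 cannot be improved.

**Theorem 4.** (Optimality of the rates). *There are absolute constants $c_0,c,C>0$ with the following property. Let $0<q\le1$ and $2\le k\le K$. For every sufficiently large even $d$, there are a system of blocks of size at most $d$ and a block $k$-sparse signal $x\ne0$ for which the following holds. With probability tending to one as $d\to\infty$, a Gaussian matrix with $M=800Kd$ rows has $\delta_K\le1/2$, and every solution of (3) satisfies*
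$$\frac{\|x^*-x\|_2}{\|x\|_2}\ge\begin{cases}ck/K,&\text{if }(1-q)K\le c_0k,\\[2pt] \exp(-CK/(qk)),&\text{if }(1-q)K>c_0k.\end{cases}$$
*The signal has $R^2\le CK/k$ in the first case, and $q\log_+R\le CK/k$ in the second.*

**Remark 4.** Fix $k\ge2$, and let $E$ be the supremum of the noiseless relative error over block systems, matrices with $\delta_K\le1/2$ and non-zero block $k$-sparse signals. Theorems 1 and 4 give, up to absolute constant factors,
$$E\asymp\frac kK\quad\text{if }K\ge Ck\text{ and }(1-q)K\le c_0k,\qquad\quad\log\frac1E\asymp\frac K{qk}\quad\text{if }(1-q)K\ge Ck.$$
The bounds on $R$ show that neither term in the condition of Theorem 2(a) can be reduced in order. They also give a comparison opposite to that of Remark 3. When $K/k$ is large, Theorem 2(a) shows that $q=1/2$ exactly recovers the signal on which $q=1$ fails in Theorem 4, from the same measurements.

Both theorems rest on a signal that is covered by few blocks but has a cheapest decomposition with many pieces. We begin with one level of the construction.

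Let $r\ge1$, $n=(5^r-1)/4$ and $\kappa=5^{r-1}$. The projective space of $\mathbb F_5^r$ has $n$ points and $n$ hyperplanes. Let $H_1,\dots,H_n$ be the complements of the hyperplanes. Each $H_j$ has $\kappa$ points, each point lies in $\kappa$ of these sets, and two distinct sets share $4\kappa/5$ points. For $r=1$ there is one point and one set. We assume
$$(1-b)(n-1)\le b/50,\tag{15}$$
which always permits $n=1$. Put $\Lambda=n\kappa^{-b}=n^{1-b}(n/\kappa)^b$. Then $1\le\Lambda\le\frac54e^{1/50}<\frac43$.

**Lemma 5.** *For $w\in[0,\infty)^n$ and $\omega\ge0$, put $W_i=\sum_{j:\,i\in H_j}w_j$ and*
$$F(w,\omega)=\frac{\Lambda b}n\sum_{i=1}^n\frac1{W_i+\omega}+\sum_{j=1}^nw_j^b.$$
*Under (15),*
$$F(w,\omega)\ge\Lambda(1+b)-\Lambda\min\{2,\ \omega^b,\ 8\omega/b\}.$$

*Proof.* Call $1+b-F(w,\omega)/\Lambda$ the deficit. It is at most $2$, since $F\ge0$.

We next show that it is at most $8\omega/b$. Let $\Sigma=\sum_jw_j$, let $\tau=\kappa\Sigma/n$ be the mean of the $W_i$, and let $s=\tau+\omega$. If $s\le b/2$, Jensen's inequality gives $F/\Lambda\ge b/s\ge2$, so the deficit is non-positive. If $s>b/2$ and $\omega>\tau$, then $8\omega/b>2$. We may therefore assume $s>b/2$ and $\tau\ge s/2$.

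Put $\chi=n\sum_jw_j^2/\Sigma^2-1\in[0,n-1]$. By the intersection numbers of the $H_j$,
$$\frac1n\sum_i(W_i-\tau)^2=\frac\kappa{5n}\sum_j\Big(w_j-\frac\Sigma n\Big)^2=\frac{\tau^2\chi}{5\kappa}\ge\frac{s^2\chi}{20n}.$$
Apply the identity
$$\frac1X=\frac1s-\frac{X-s}{s^2}+\frac{(X-s)^2}{s^2X}$$
to $X=W_i+\omega\le\Sigma+\omega\le5s/4$. (If some such $X$ vanishes, then $F=\infty$ and there is nothing to prove.) Averaging gives
$$\frac1n\sum_i\frac1{W_i+\omega}\ge\frac As,\qquad A=1+\frac\chi{25n}.$$
Jensen's inequality for the probability weights $w_j/\Sigma$ gives
$$\sum_jw_j^b\ge\Sigma^b\Big(\sum_j\frac{w_j^2}{\Sigma^2}\Big)^{b-1}=\Lambda B\tau^b,\qquad B=(1+\chi)^{b-1}\le1.$$

We have $A^bB\ge1$. This is trivial for $n=1$. For $n\ge6$, condition (15) gives $(1-b)n\le b/26$, and so
$$\log(A^bB)\ge\frac{b\chi}{26n}-(1-b)\chi\ge0.$$
Using $\tau^b\ge s^b-\omega s^{b-1}$ and the weighted arithmetic–geometric mean inequality, we obtain
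$$\frac F\Lambda\ge\frac{bA}s+Bs^b-\omega s^{b-1}\ge(1+b)(A^bB)^{1/(1+b)}-\frac{2\omega}b\ge1+b-\frac{2\omega}b.$$

Thus the deficit is always at most $8\omega/b$. In particular, $F(\cdot,0)\ge\Lambda(1+b)$. Adding $\omega/\kappa$ to every $w_j$ now gives
$$\Lambda(1+b)\le F\big(w+(\omega/\kappa)\mathbf 1,\,0\big)\le F(w,\omega)+\Lambda\omega^b,$$
which is the remaining bound. ∎

We now stack levels of rapidly decreasing magnitude. Fix integers $k_1\ge1$ and $L\ge0$, with $L=0$ if $q=1$. Let $\lambda_0=1$ and, for $q<1$,
$$\lambda_\ell=\gamma^\ell,\qquad\gamma=\exp\Big(-\frac{10}{b(1-b)}\Big).$$
The *core* consists of the indices $(p,\ell,i,\sigma)$ with $1\le p\le k_1$, $0\le\ell\le L$, $1\le i\le n$ and $\sigma\in\{1,2\}$. Two kinds of blocks meet it:

- For each $(p,\sigma)$ there is a *column*, consisting of all core indices with these values of $p$ and $\sigma$.
- For each $(p,\ell,j)$ there is a *row of level $\ell$*, whose core indices are $(p,\ell,i,\sigma)$ with $i\in H_j$ and $\sigma\in\{1,2\}$.

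Rows may also contain indices outside the core, and there may be further blocks disjoint from the core. Let $x$ be supported on the core, with arbitrary signs and
$$x_{(p,\ell,i,\sigma)}^2=\frac{\Lambda\lambda_\ell^{1+b}}{2n}.\tag{16}$$
The columns cover the core, so $x$ is block $2k_1$-sparse. Let $w^*$ give weight $\lambda_\ell/\kappa$ to each row of level $\ell$, and weight zero to all other blocks. Then $W^*=\lambda_\ell$ on the core indices of level $\ell$, and each pair $(p,\ell)$ contributes $(1+b)\Lambda\lambda_\ell^b$ to $J(x,w^*)$.

**Lemma 6.** *Under (15), $(1+b)\Omega(x)=J(x,w^*)$.*

*Proof.* We show that $w^*$ minimizes $J(x,\cdot)$. Blocks disjoint from the core can be ignored, and different values of $p$ do not interact, so let $k_1=1$. Given weights $w$, write $w^{(\ell)}$ for the vector of row weights of level $\ell$, and $\omega_1,\omega_2$ for the column weights. Then
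$$J(x,w)=\sum_{\sigma=1}^2\Big[\frac12\sum_{\ell=0}^L\lambda_\ell^b\,F\Big(\frac{w^{(\ell)}}{\lambda_\ell},\frac{\omega_\sigma}{\lambda_\ell}\Big)+\omega_\sigma^b\Big].$$
By Lemma 5,
$$J(x,w)-J(x,w^*)\ge\sum_{\sigma:\,\omega_\sigma>0}\omega_\sigma^b\Big(1-\frac\Lambda2D(\omega_\sigma)\Big),$$
where
$$D(\omega)=\sum_{\ell=0}^L\min\Big\{2\xi_\ell^b,\ 1,\ \frac8b\xi_\ell^{b-1}\Big\},\qquad\xi_\ell=\frac{\lambda_\ell}\omega.$$
Since $\Lambda<4/3$, it suffices to show that $D(\omega)\le3/2$. This is clear if $L=0$. Otherwise, at most one $\xi_\ell$ lies in $[\gamma^{1/2},\gamma^{-1/2})$. Summing geometric series below and above this interval gives
$$D(\omega)\le1+\frac{2\gamma^{b/2}}{1-\gamma^b}+\frac8b\cdot\frac{\gamma^{(1-b)/2}}{1-\gamma^{1-b}}\le1+\frac{10e^{-5}}{1-e^{-10}}<\frac32,$$
where we used $b^{-1}e^{-5/b}\le e^{-5}$. ∎

*Proof of Theorem 3.* Let $\beta\ne0$ satisfy $\Phi\beta=0$. Choose two columns of the array on whose union $\beta$ is not identically zero. They form the core of the above construction with $n=1$, $k_1=1$ and $L=d-1$. Choose the signs in (16) so that $x_i\beta_i\ge0$ for every index $i$.

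Every row has positive weight under $w^*$, so $W_i^*>0$ on the whole array. Hence $\theta\mapsto J(x-\theta\beta,w^*)$ is a quadratic polynomial, and its derivative at zero is
$$-2b\sum_i\frac{x_i\beta_i}{W_i^*}<0.$$
Lemmas 1 and 6 give $\Omega(x-\theta\beta)<\Omega(x)$ for all small $\theta>0$. All these vectors are feasible for (3). ∎

*Proof of Theorem 4.* Let $k_1=\lfloor k/2\rfloor\ge k/3$ and $C_2=14400$. We use the construction with no further blocks, and we give every row $d/2$ private indices outside the core. The parameters $n$ and $L$ chosen below do not depend on $d$. For large $d$, all blocks therefore have size at most $d$, and $\log m\le d$. By (2), $\delta_K\le1/2$ with probability tending to one.

We need two observations. First, any fixed set of at least $C_2K$ rows of the block system has at least $9M$ private indices. Let $v$ be a fixed vector. By (1), with probability tending to one, the submatrix of $\Phi$ on those indices has all $M$ singular values at least $1$, and $\|\Phi v\|_2\le2\|v\|_2$. There is then a vector $\beta$, supported on those private indices, with
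$$\Phi\beta=\Phi v,\qquad\|\beta\|_2\le2\|v\|_2.\tag{17}$$
Second, let $S$ be the core. By (4) and (5), every feasible $z$ satisfies
$$\Omega(x)\le\Omega(x_S^*)+\Omega\big((x-x^*)_S\big)\le\Omega(z)+2k_1^{1-q/2}\|x^*-x\|_2^q.\tag{18}$$

*Case 1: $(1-q)K\le c_0k$, where $c_0=1/(3600C_2)$.* Take $L=0$, and let $n$ be the smallest number of the form $(5^r-1)/4$ with $k_1n\ge C_2K$. Consecutive numbers of this form have ratio at most $6$, so $n\le18C_2K/k$. Hence $(1-b)n\le1/100$. In particular, $q\ge b\ge0.99$ and (15) holds.

Apply (17) with $v=x$ and all rows. Let $z=(1-\theta)x+\theta\beta$ with $\theta=1/(5n)$, so that $z$ is feasible. Since $W^*=1$ on the core and $W^*=1/\kappa$ elsewhere,
$$J(z,w^*)-J(x,w^*)\le b\|x\|_2^2\big(-2\theta+(1+4\kappa)\theta^2\big)\le-\frac{b\|x\|_2^2}{5n}.$$
Lemmas 1 and 6 give $\Omega(x)-\Omega(z)\ge\|x\|_2^2/(15n)$. As $\|x\|_2^2=k_1\Lambda$ and $\Lambda\ge1$, inequality (18) yields
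$$\|x^*-x\|_2^q\ge\frac{k_1^{q/2}\Lambda}{30n}\ge\frac{\|x\|_2^q}{30n}.$$
Moreover, $(30n)^{1/q}\le30n\exp(30n(1-q)/q)\le60n$. The relative error is therefore at least $1/(60n)\ge ck/K$. By (16), $R^2\le n\le CK/k$.

*Case 2: $(1-q)K>c_0k$.* Now $q<1$. Let $n$ be the largest number of the form $(5^r-1)/4$ that satisfies (15). Condition (15), and its failure at the next such number, give
$$\frac1{300}\le(1-b)n\le1.$$
Take $L=\lceil C_2K/(k_1n)\rceil$. Then
$$\frac L{1-b}\le\frac1{1-q}+\frac{900C_2K}k\le\frac{CK}k.\tag{19}$$

Let $v$ be the restriction of $x$ to level $L$, so that $\|v\|_2^2=k_1\Lambda\lambda_L^{1+b}$. Apply (17) with the rows of levels $0,\dots,L-1$. The vector $z=x-v+\beta$ is feasible. Let $w'$ be $w^*$ with the weights of level $L$ set to zero. Then
$$J(z,w')\le J(x,w^*)-(1+b)k_1\Lambda\lambda_L^b+\frac{b\kappa\|\beta\|_2^2}{\lambda_{L-1}}.$$
The last term is at most $4n\gamma\,k_1\Lambda\lambda_L^b$, and $4n\gamma\le4ne^{-10n}\le1/2$. Hence
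$$\Omega(x)-\Omega(z)\ge\tfrac12k_1\Lambda\lambda_L^b.$$
Since $\|x\|_2^2\le2k_1\Lambda$, inequality (18) gives
$$\frac{\|x^*-x\|_2^q}{\|x\|_2^q}\ge\frac{\gamma^{bL}}6=\frac16\exp\Big(-\frac{10L}{1-b}\Big).$$
By (19), the relative error is at least $\exp(-CK/(qk))$.

Finally, (16) gives $R^2\le2n\gamma^{-(1+b)L}$. Since $q(1+b)/2=b$ and $n\le1/(1-b)$, we obtain
$$q\log_+R\le\tfrac12\log(2n)+\frac{10L}{1-b}\le\frac{CK}k.$$
This completes the proof. ∎

## 7 Conclusion

We have analyzed latent $l_2/l_q$ minimization for signals covered by $k$ overlapping blocks, under the condition $\delta_K\le1/2$. For $k\ge2$ and $K\ge Ck$, the worst-case noiseless relative error is of order $k/K$ below a transition at $K\asymp k/(1-q)$, and is $\exp(-\Theta(K/(qk)))$ above it. A bound on the dynamic range restores exact recovery for $q<1$. A bound on the overlap restores it for $q=1$, but for no smaller exponent.

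Our constants are not optimized, and the transition is located only up to a constant factor. The guarantees also concern global minimizers only. Alternating minimization of $J(z,w)$ is a reweighted least-squares scheme analogous to that of [4], and it remains open whether a smoothed version of it attains the rate of Theorem 1(b).

## Abbreviations

CS: Compressed sensing; RIP: Restricted isometry property.
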